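# Bounding the Regret of Dynamic Treatment Regimes: A Likelihood-Ratio Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime chooses each of a patient's treatments in light of what has been observed so far. Zhang and Bareinboim (2020) showed that, given a causal diagram, the optimistic algorithm `OFU-DTR` learns the best regime with a regret governed by local domains in the diagram. We give a short proof of their theorem, for the same algorithm and with the leading constant reduced from 17 to 7. The proof uses one observation twice: the learner cancels from the likelihood ratio of two environments. Applied to the whole history, this validates the confidence sets without any reduction to independent samples. Applied to one episode, it bounds the cost of planning in a wrong model without any recursion over stages. The guarantees for posterior sampling and for learning with causal bounds follow in a few more lines.

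## 1. Introduction

Care for a chronic illness unfolds over several visits, and a good prescription depends on how the patient responded to earlier ones. A dynamic treatment regime (DTR, Murphy 2003) writes such a strategy as a list of decision rules. When the responses are unknown, the rules can be learned by experimenting on successive patients. Zhang & Bareinboim (2019) did so with regret $\tilde{\mathcal O}(\sqrt{|\mathcal D_{\boldsymbol X\cup\boldsymbol S}|T})$ after $T$ episodes, where $\mathcal D_{\boldsymbol X\cup\boldsymbol S}$ is the joint domain of the treatments and covariates. Bareinboim et al. (2026) survey the area.

A causal diagram can shrink this regret exponentially. The main theorem of Zhang & Bareinboim (2020, Thm. 3) states that, with probability at least $1-\delta$, `OFU-DTR` satisfies for all $T>1$

$$
R(T,M^*)\le\sum_{S_k\in\boldsymbol S}17\sqrt{|\mathcal D_{\bar{\boldsymbol S}_k\cup\bar{\boldsymbol X}_k}|\,T\log(|\boldsymbol S|T/\delta)}+2|\boldsymbol S|\sqrt{T\log(2|\boldsymbol S|T/\delta)}. \tag{1}
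$$

Here $\bar{\boldsymbol S}_k\cup\bar{\boldsymbol X}_k$ is a neighborhood of the covariate $S_k$, defined in Sec. 2.1.

The original is the only proof of Eq. (1) that we know. Like its closest relative, the analysis of factored Markov decision processes by Osband & Van Roy (2014), it follows Jaksch et al. (2010) and has two technical parts. The first transfers an $L_1$ deviation inequality for independent samples (Weissman et al., 2003) to adaptively collected data. The second propagates model errors through the stages of an episode, using conditional value functions. Related analyses work with occupancy measures (Rosenberg & Mansour, 2019) or, to obtain sharper rates for other algorithms, with variances of continuation values (Harada et al., 2026).

We replace each of these two parts by a single likelihood ratio. Our contributions are the following. (1) We validate the confidence sets directly from the law of the learner's history (Lem. 3). (2) We prove a stronger form of Eq. (1) with no conditional value functions, no hybrid models and only one martingale (Thm. 1). (3) We deduce the other three regret theorems of the same paper (Corols. 1 and 2). The individual devices are classical, and each is credited where it appears. All proofs are in Appendices A–C, and none uses a result of Zhang & Bareinboim (2020).

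### 1.1. Preliminaries

We write $\mathcal D_{\boldsymbol Z}$ for the domain of variables $\boldsymbol Z$ and $a_+$ for $\max\{a,0\}$. Logarithms are natural.

In a structural causal model (SCM, Pearl 2000), each endogenous variable $V$ has a finite domain and obeys an equation $V\leftarrow f_V(pa_V,U_V)$. The exogenous variables $\boldsymbol U$ are mutually independent. The acyclic *causal diagram* $\mathcal G$ has an arrow into $V$ from each parent, and an arrow $V\leftrightarrow W$ whenever $U_V\cap U_W\neq\emptyset$. A *c-component* is a connected component of the bi-directed arrows. Eliminating variables by substituting their equations gives an SCM on the remaining variables, whose diagram is the *projection* of $\mathcal G$.

Besides the soundness of d-separation (d-separated variables are conditionally independent), we use two textbook inequalities.

**Pinsker** (Cover & Thomas, 2006, Lem. 11.6.1). For distributions $\mu,\nu$ on a finite set,
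$$\mathrm{KL}(\mu\|\nu)=\sum_s\mu(s)\log\frac{\mu(s)}{\nu(s)}\ge\tfrac12\|\mu-\nu\|_1^2 .$$

**Azuma–Hoeffding** (Cesa-Bianchi & Lugosi, 2006, Lem. A.7). Let $(\mathcal F_t)$ be a filtration and let $W^t\in[0,b]$ be $\mathcal F_{t+1}$-measurable. For $\lambda>0$, the sum $\sum_{t\le T}(E[W^t|\mathcal F_t]-W^t)$ exceeds $\lambda$ with probability at most $e^{-2\lambda^2/(Tb^2)}$.

## 2. Dynamic Treatment Regimes

We adopt the setting of Zhang & Bareinboim (2020). An unknown SCM $M^*$ with known diagram $\mathcal G$ contains treatments $\boldsymbol X$ and an outcome $Y\in[0,1]$. A policy $\sigma$ replaces the equation of each $X\in\boldsymbol X$ by a randomized rule $\sigma_X(x|h_X)$ with prescribed inputs $H_X$. These policies form the space $\Pi$. The resulting diagram $\mathcal G_\sigma$ is assumed acyclic. The learner is given the signature $[\![\mathcal G,\Pi,Y]\!]$.

The algorithms begin with a procedure `Reduce`. It repeatedly deletes an input $W\in H_X$ if, in the current $\mathcal G_\sigma$, either $Y$ is not a descendant of $X$, or $X$ and its other inputs d-separate $W$ from $Y$. It then stops intervening on the treatments that are not ancestors of $Y$. The criterion for inputs is due to Lauritzen & Nilsson (2001).

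**Lemma 1.** *`Reduce` preserves $\max_{\sigma\in\Pi}E_\sigma[Y]$. Afterwards $\mathcal G_\sigma$ is still acyclic, and every remaining treatment is an ancestor of $Y$ in it.*

Regret against the reduced space is therefore regret against the original one. From now on $\Pi$ is reduced, $\boldsymbol S=(\bigcup_XH_X)\setminus\boldsymbol X$, and $\mathcal G$ is projected onto $\boldsymbol S\cup\boldsymbol X\cup\{Y\}$. Let $m=|\boldsymbol S|\ge1$. The conditions $Y\in[0,1]$ and $m\ge 1$ are both implicit in Eq. (1).

### 2.1. Factorizing an Episode

Fix a topological ordering $\prec$ of $\mathcal G_\sigma$, with $S_1\prec\dots\prec S_m$. By Lem. 1, $Y$ comes last. Let $\bar{\boldsymbol S}_k$ be the c-component of $S_k$ in the subgraph induced by $S_1,\dots,S_k$. Let $\bar{\boldsymbol X}_k$ be the parents of $\bar{\boldsymbol S}_k$ that lie outside $\bar{\boldsymbol S}_k$. The *context* of $S_k$ is $\boldsymbol Z_k=(\bar{\boldsymbol S}_k\cup\bar{\boldsymbol X}_k)\setminus\{S_k\}$, and all its members precede $S_k$.

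Put $d_k=|\mathcal D_{S_k}|$ and $c_k=|\mathcal D_{\boldsymbol Z_k}|$, so that $c_kd_k=|\mathcal D_{\bar{\boldsymbol S}_k\cup\bar{\boldsymbol X}_k}|$. For a trajectory $\boldsymbol v=(\boldsymbol s,\boldsymbol x)$, define

$$
p_k(s_k|\boldsymbol z_k)=P_{\bar{\boldsymbol x}_k}(s_k\,|\,\bar{\boldsymbol s}_k\setminus\{s_k\}),\qquad r(\boldsymbol v)=E_{\boldsymbol x}[Y|\boldsymbol s].
$$

Subscripts denote interventions. Conditionals on null events are fixed arbitrarily, keeping $r\in[0,1]$. As in the original theorem, the learner knows $r$ but not $p=(p_1,\dots,p_m)$.

A *model* is any list $q$ of conditional probability tables $q_k(s_k|\boldsymbol z_k)$. Drawing the variables in the order $\prec$ from $q$ and $\sigma$ gives a distribution and a value,

$$
P^q_\sigma(\boldsymbol v)=\prod_{X\in\boldsymbol X}\sigma_X(x|h_X)\prod_{k=1}^m q_k(s_k|\boldsymbol z_k),\qquad V_\sigma(q)=\sum_{\boldsymbol v}P^q_\sigma(\boldsymbol v)\,r(\boldsymbol v). \tag{2}
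$$

**Lemma 2.** *Under any $\sigma\in\Pi$, the trajectory in $M^*$ has law $P^p_\sigma$, and $E_\sigma[Y]=V_\sigma(p)$.*

This is the c-component factorization of Tian & Pearl (2002), which we prove directly. As an example, let $S_1\prec X_1\prec S_2\prec X_2$, where $X_1$ is the only parent of $S_2$ and there is no arrow $S_1\leftrightarrow S_2$. The two tables are then $P(s_1)$ and $P_{x_1}(s_2)$.

## 3. Online Learning Guarantees

In episode $t$, a learner chooses $\sigma^t\in\Pi$ from the earlier trajectories and, possibly, an independent random seed. The policy is run on a fresh draw of $\boldsymbol U$, producing a trajectory with contexts $\boldsymbol Z_k^t$ and an outcome $Y^t$. For an optimal policy $\sigma^*$, the regret is
$$R(T,M^*)=\sum_{t\le T}\big(E_{\sigma^*}[Y]-Y^t\big).$$

### 3.1. The Optimistic Algorithm

Let $n_k^t(\boldsymbol z)$ count the episodes before $t$ in which $\boldsymbol Z_k=\boldsymbol z$. Let $\hat p_k^t(\cdot|\boldsymbol z)$ be the empirical distribution of $S_k$ in those episodes, or zero if there are none. The confidence set $\mathcal P_t$ consists of the models $q$ such that, for all $k$ and $\boldsymbol z$,

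$$
\big\|q_k(\cdot|\boldsymbol z)-\hat p^t_k(\cdot|\boldsymbol z)\big\|_1\le\rho_k^t(\boldsymbol z):=\sqrt{\frac{6d_k\log(2mc_kt/\delta)}{\max\{n^t_k(\boldsymbol z),1\}}}. \tag{3}
$$

`OFU-DTR` chooses a pair $(\sigma^t,q^t)$ maximizing $V_\sigma(q)$ over $\Pi\times\mathcal P_t$ and runs $\sigma^t$.

**The Ratio over a History.** Suppose that the observed frequencies in some context are far from the truth. Inserting them into $p$ gives a model under which the same history is far more likely, whatever the learner did. Such histories must be rare under $p$.

**Lemma 3 (Coverage).** *For any learner and any $\delta\in(0,1)$, with probability at least $1-\delta/2$, we have $p\in\mathcal P_t$ for all $t\ge1$.*

The proof is the method of types (Cover & Thomas, 2006, Ch. 11), which Maillard et al. (2011) use for independent bandit samples. We apply it to the adaptive history itself, through the change of measure familiar from the lower bounds of Lai & Robbins (1985).

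**The Ratio over an Episode.** The policy also cancels from $P^q_\sigma/P^p_\sigma$, leaving one factor per covariate. A product falls short of one by at most the sum of its factors' shortfalls, which gives the next bound.

**Lemma 4 (Comparison).** *For any policy $\sigma\in\Pi$ and any model $q$,*

$$
V_\sigma(q)\le E_\sigma\Big[Y+\sum_{k=1}^m\tfrac12\big\|q_k(\cdot|\boldsymbol Z_k)-p_k(\cdot|\boldsymbol Z_k)\big\|_1\Big].
$$

This is a form of the simulation lemma (Kearns & Singh, 2002) and of the chain rule for total variation, which Block et al. (2023, Lem. G.9) prove with hybrid distributions. Our proof is closer to the overlap viewpoint of Lobel & Parr (2024).

The two lemmas show that the outcome, topped up by the model errors met along the way, is on average at least optimal. One concentration inequality and the visit-counting argument of Jaksch et al. (2010) then give the main result.

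**Theorem 1.** *Given $[\![\mathcal G,\Pi,Y]\!]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, `OFU-DTR` satisfies simultaneously for all $T>1$*

$$
R(T,M^*)\le\sum_{k=1}^mB_k(T,\delta)+(m+1)\sqrt{T\log(2T/\delta)},
$$

*where $B_k(T,\delta)=7\sqrt{|\mathcal D_{\bar{\boldsymbol S}_k\cup\bar{\boldsymbol X}_k}|\,T\log(mT/\delta)}$.*

Since $7<17$ and $m+1\le2m$, this implies Eq. (1). The table shows what has been removed, relative to the original proof and to its closest relative.

| Step | Zhang & Bareinboim (2020) | Osband & Van Roy (2014) | This paper |
|---|---|---|---|
| Coverage | Identification lemma; $L_1$ inequality for independent samples; union over sample sizes | $L_1$ inequality for independent samples | One ratio; Pinsker; union over counts |
| Cost of a wrong model | Conditional value functions; telescoping; $m$ hybrid models; deterministic optimal policies | Bellman recursion; span bound; lemma on product distributions | One ratio |
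| Fluctuations | $m$ martingales | One martingale, built from value functions at every stage | One martingale, with one term per episode |

All three proofs use optimism and count visits. Ours also accounts for the noise in $Y^t$, whereas the original telescoping sum ends at its conditional mean $r$.

### 3.2. Posterior Sampling

Suppose that $M^*$ is drawn from a prior over SCMs with diagram $\mathcal G$ and the given function $r$. `PS-DTR` draws $q^t$ from the posterior of $p$ and runs a policy maximizing $V_\sigma(q^t)$. As Osband et al. (2013) observed, $q^t$ and $p$ have the same law given the history, and this can take the place of optimism.

**Corollary 1.** *For all $T>1$, `PS-DTR` satisfies $E[R(T,M^*)]\le\sum_kB_k(T,1/T)+1$.*

This implies Thm. 4 of Zhang & Bareinboim (2020).

## 4. Learning with Causal Bounds

Observational data may confine $p$ to a known closed set of models $\mathcal P_c$. Suppose that $\|q_k(\cdot|\boldsymbol z)-q'_k(\cdot|\boldsymbol z)\|_1\le w_k$ for all $q,q'\in\mathcal P_c$ and all $\boldsymbol z$. `OFU-DTR` then maximizes over $\mathcal P_t\cap\mathcal P_c$, choosing $(\sigma^t,q^t)$ arbitrarily if this set is empty. `PS-DTR` rejects samples outside $\mathcal P_c$.

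**Corollary 2.** *If $p\in\mathcal P_c$ almost surely, then Thm. 1 and Corol. 1 hold for these algorithms with each $B_k$ replaced by $\min\{w_kT/2,\,B_k\}$.*

Taking $\mathcal P_c$ to be the set defined by the causal bounds of Zhang & Bareinboim (2020) gives their Thms. 6 and 7.

## 5. Conclusion

After the policy space is reduced, the causal diagram enters the regret analysis only through the product formula in Eq. (2). Because the policy cancels from ratios of this formula, both adaptive sampling and multi-stage planning can be handled by finite sums. This recovers the four regret theorems of Zhang and Bareinboim with smaller constants.

## Appendix A. Proofs of Results in Section 2

*Proof of Lemma 1.* Consider deleting an input $W$ of $X$, and fix all other rules. If $Y$ is not a descendant of $X$, then $\sigma_X$ has no effect on $Y$. Otherwise, write
$$E_\sigma[Y]=\sum_{h,x}P(h)\,\sigma_X(x|h)\,g(h,x),$$
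where $P(h)$ is the law of $H_X$, and $g(h,x)$ is the mean of $Y$ given $H_X=h$ when $X$ is set to $x$. Neither depends on $\sigma_X$, as $H_X$ contains no descendant of $X$. Under the uniform rule, $g(h,x)=E[Y|h,x]$ whenever $P(h)>0$. By d-separation, this does not depend on the value of $W$. A maximizing $x$ can therefore be chosen without reading $W$.

In the last step of `Reduce`, the ancestors of $Y$ (including $Y$) form a set closed under taking parents, and none of their equations changes. So the law of $Y$ and its set of ancestors are preserved. All other variables now follow their equations in the acyclic $M^*$, so no cycle arises. ∎

*Proof of Lemma 2.* Fix $\boldsymbol v=(\boldsymbol s,\boldsymbol x)$. Let $A_k$ be the event, determined by $\boldsymbol U$, that the equation of $S_k$ returns $s_k$ when its parents are set as in $\boldsymbol v$. Let $A=\bigcap_kA_k$.

The episode produces $\boldsymbol v$ exactly when $A$ occurs and each rule returns $x$ on input $h_X$. The rules randomize independently of each other and of $\boldsymbol U$, so
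$$P_\sigma(\boldsymbol v)=P(A)\prod_X\sigma_X(x|h_X).$$
When this is positive, $E_\sigma[Y|\boldsymbol v]=E[f_Y(pa_Y,U_Y)|A]$. The right side is the same for every policy, including $do(\boldsymbol x)$, so it equals $r(\boldsymbol v)$.

It remains to compute $P(A)$. Among $A_1,\dots,A_k$, the events belonging to $\bar{\boldsymbol S}_k$ share no exogenous variable with the others. Hence, whenever the conditioning event has positive probability,

$$
P(A_k\,|\,A_1,\dots,A_{k-1})=P\big(A_k\,\big|\,A_j:S_j\in\bar{\boldsymbol S}_k\setminus\{S_k\}\big)=p_k(s_k|\boldsymbol z_k).
$$

For the second equality, note that $do(\bar{\boldsymbol x}_k)$ fixes all outside parents of $\bar{\boldsymbol S}_k$, and that $S_k$ is last in $\bar{\boldsymbol S}_k$. Under this intervention, each of $\bar{\boldsymbol S}_k$ and $\bar{\boldsymbol S}_k\setminus\{S_k\}$ thus agrees with $\boldsymbol v$ exactly when its events $A_j$ all occur.

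The chain rule gives $P(A)=\prod_kp_k(s_k|\boldsymbol z_k)$. This also holds when $P(A)=0$, since the first null partial intersection contributes a zero factor. ∎

## Appendix B. Proofs of Results in Section 3

*Proof of Lemma 3.* Condition on the learner's seed, so that each $\sigma^i$ is a function of $\boldsymbol v^1,\dots,\boldsymbol v^{i-1}$. Fix $t,k,\boldsymbol z$, and put $\nu=p_k(\cdot|\boldsymbol z)$ and $a=2mc_kt/\delta$. Whether $\nu$ violates Eq. (3) depends only on the counts $(n_s)$ of episodes before $t$ with $(\boldsymbol Z_k,S_k)=(\boldsymbol z,s)$. There are at most $t^{d_k}\le a^{d_k}$ count vectors. The zero vector causes no violation, since $\|\nu\|_1=1<\sqrt{6\log2}$.

Fix a violating vector, with total $n$ and frequencies $\mu(s)=n_s/n$. Let $q$ be $p$ with the single row $p_k(\cdot|\boldsymbol z)$ replaced by $\mu$. By Eq. (2), every history with these counts satisfies

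$$
\prod_{i<t}P^p_{\sigma^i}(\boldsymbol v^i)=\prod_{s:\,n_s>0}\Big(\frac{\nu(s)}{\mu(s)}\Big)^{n_s}\cdot\prod_{i<t}P^q_{\sigma^i}(\boldsymbol v^i).
$$

By Pinsker's inequality and the violation of Eq. (3), the first factor on the right is

$$
e^{-n\,\mathrm{KL}(\mu\|\nu)}\le e^{-n\|\mu-\nu\|_1^2/2}\le a^{-3d_k}.
$$

The second factor is the probability of the history when the same learner faces $q$, so it sums to at most one. Each violating vector therefore has probability at most $a^{-3d_k}$, and the constraint fails with probability at most $a^{-2d_k}\le a^{-2}$. Summing over $\boldsymbol z$, $k$ and $t$ gives

$$
\sum_{t\ge1}\sum_{k=1}^mc_k\Big(\frac{\delta}{2mc_kt}\Big)^2\le\frac{\pi^2\delta}{24}<\frac\delta2.\qquad∎
$$

*Proof of Lemma 4.* Let $L_k=q_k(S_k|\boldsymbol Z_k)/p_k(S_k|\boldsymbol Z_k)$, which is defined almost surely by Lem. 2. Since both laws have total mass one and $0\le r\le1$,

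$$
\begin{aligned}
V_\sigma(q)-V_\sigma(p)&=\sum_{\boldsymbol v}\big(P^p_\sigma(\boldsymbol v)-P^q_\sigma(\boldsymbol v)\big)\big(1-r(\boldsymbol v)\big)\le\sum_{\boldsymbol v}\big(P^p_\sigma(\boldsymbol v)-P^q_\sigma(\boldsymbol v)\big)_+\\
&=E_\sigma\Big[\Big(1-\prod_kL_k\Big)_+\Big]\le\sum_kE_\sigma\big[(1-L_k)_+\big].
\end{aligned}
$$

The last step uses $\prod_kL_k\ge\prod_k(1-b_k)\ge1-\sum_kb_k$ for $b_k=(1-L_k)_+\in[0,1]$. Given $\boldsymbol Z_k=\boldsymbol z$, the variable $S_k$ has law $p_k(\cdot|\boldsymbol z)$. So $(1-L_k)_+$ has conditional mean
$$\sum_s\big(p_k(s|\boldsymbol z)-q_k(s|\boldsymbol z)\big)_+=\tfrac12\big\|q_k(\cdot|\boldsymbol z)-p_k(\cdot|\boldsymbol z)\big\|_1.\qquad∎$$

### Proof of Theorem 1

Let $\mathcal F_t$ be generated by the seed and the episodes before $t$, so that it determines $(\sigma^t,q^t)$. Define

$$
e_k^t=\tfrac12\big\|q^t_k(\cdot|\boldsymbol Z^t_k)-p_k(\cdot|\boldsymbol Z^t_k)\big\|_1\in[0,1],\qquad W^t=Y^t+\sum_ke^t_k\in[0,m+1].
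$$

By Azuma–Hoeffding, the inequality

$$
\sum_{t\le T}\big(E[W^t|\mathcal F_t]-W^t\big)\le(m+1)\sqrt{T\log(2T/\delta)} \tag{4}
$$

fails for a given $T$ with probability at most $\delta^2/(4T^2)$. These probabilities sum to less than $\delta/2$. By Lem. 3, with probability at least $1-\delta$, Eq. (4) holds for all $T$ and $p\in\mathcal P_t$ for all $t$. We work on this event.

The choice of $(\sigma^t,q^t)$ and Lem. 4 give
$$E_{\sigma^*}[Y]=V_{\sigma^*}(p)\le V_{\sigma^t}(q^t)\le E[W^t|\mathcal F_t].$$
Subtracting $Y^t=W^t-\sum_ke_k^t$, summing over $t$ and applying Eq. (4), we obtain

$$
R(T,M^*)\le(m+1)\sqrt{T\log(2T/\delta)}+\sum_k\sum_{t\le T}e^t_k. \tag{5}
$$

Both $p$ and $q^t$ satisfy Eq. (3), so $e_k^t\le\min\{1,\rho_k^t(\boldsymbol Z_k^t)\}$. It now suffices to show that, for every sequence of contexts and every $T>1$,

$$
\sum_{t\le T}\min\{1,\rho^t_k(\boldsymbol Z^t_k)\}\le B_k(T,\delta). \tag{6}
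$$

Put $\ell=\log(mT/\delta)\ge\log2$. If $T<2c_k$, the sum is at most $T\le\sqrt{2c_kT}\le B_k(T,\delta)$. Otherwise, $\log(2mc_kt/\delta)\le2\ell$ for all $t\le T$. A context that occurs $N\ge1$ times then contributes at most

$$
\sqrt{12d_k\ell}\,\Big(1+\sum_{j=1}^{N-1}j^{-1/2}\Big)\le\sqrt{48\,d_k\ell N}.
$$

There are at most $c_k$ contexts, and their counts add up to $T$. By Cauchy–Schwarz, the total is at most $\sqrt{48\,c_kd_kT\ell}\le B_k(T,\delta)$. ∎

### Proof of Corollary 1

Define $\mathcal P_t$ with $\delta=1/T$. Given the earlier trajectories, $\mathcal P_t$ is fixed, and $p$ and $q^t$ have the same law. This has two consequences. First, $E[\max_\sigma V_\sigma(p)]=E[V_{\sigma^t}(q^t)]$, so

$$
E[R(T,M^*)]=\sum_{t\le T}E\big[V_{\sigma^t}(q^t)-V_{\sigma^t}(p)\big].
$$

Second, by Lem. 3 averaged over the prior, the event $G_t=\{p,q^t\in\mathcal P_t\}$ fails with probability at most $\delta$.

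Outside $G_t$, the difference of values is at most one. On $G_t$, apply Lem. 4 conditionally on $M^*$, the history and $(\sigma^t,q^t)$, which together determine $G_t$. This gives

$$
E[R(T,M^*)]\le\delta T+\sum_kE\Big[\sum_{t\le T}I_{G_t}\,e_k^t\Big]. \tag{7}
$$

On $G_t$ we have $e_k^t\le\min\{1,\rho_k^t(\boldsymbol Z_k^t)\}$, so Eq. (6) bounds each inner sum by $B_k(T,1/T)$. ∎

## Appendix C. Proofs of Results in Section 4

*Proof of Corollary 2.* For `OFU-DTR`, the model $p$ is feasible whenever $p\in\mathcal P_t$, so the derivation of Eq. (5) is unchanged. For `PS-DTR`, the posterior is supported on $\mathcal P_c$, so Eq. (7) is unchanged. In both cases $p,q^t\in\mathcal P_c$, which gives $e_k^t\le w_k/2$. Each inner sum is therefore at most $w_kT/2$, as well as at most $B_k$. ∎
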